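# Product-form expansions in any dimension for random walks with bounded transitions and forbidden steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider random walks on $\mathbb Z_+^d$, $d\ge2$, with bounded transitions, a finite background phase and a unique equilibrium distribution. The transition probabilities may depend on the coordinates truncated at a fixed level. We assume that, for suitable positive weights, the weighted sum of any two coordinates that are both away from the boundary can decrease in one step but cannot increase. We prove that the probability generating function (PGF) is then an entire function divided by a product of $d$ entire functions of one variable. Its poles are generated by a compensation recursion, and the equilibrium distribution has a complete asymptotic expansion in product forms with polynomial coefficients. The expansion need not sum to the distribution. We also prove a converse. If a finite step set contains $\{-1,0\}^d$, can increase every coordinate, and admits no such weights, then some walk built from it has a boundary generating function with a natural boundary.

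## 1 Introduction

Systems of interacting queues are commonly modelled as random walks in the orthant. Their equilibrium distribution is rarely a single product form. The compensation approach builds it from infinitely many product forms, each correcting an error made on the boundary by an earlier one. The approach requires certain steps to be forbidden.

Saxena, Dimitriou and Kapodistria [15] applied it to a two-relay random access network with shortest queue routing. Their walk has steps beyond the nearest neighbours. They propose that the approach extends to homogeneous planar walks with bounded transitions and no interior steps to the North, North-East or East. They also note that its restriction to two relays is a drawback compared with numerical methods.

This raises a general question. Which restriction on the steps produces product-form structure, whatever the dimension, the size of the steps and the reflection rule? We answer it, with product-form structure understood as a meromorphic PGF whose poles lie on coordinate hyperplanes.

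### 1.1 Related work

Kingman [12] and Flatto and McKean [7] showed that the generating functions of the symmetric two-server shortest queue are meromorphic. Cohen [5] treated unequal servers. Adan, Wessels and Zijm [2] developed the compensation approach for planar nearest-neighbour walks; see [3] for the $2\times2$ switch and [4] for necessary conditions. Longer steps and extra phases were handled for particular planar models in [1, 15, 16]. Hoang, Raschel and Tarrago [9] constructed harmonic functions of killed singular walks in the quadrant by the same approach.

The closest work in higher dimensions is by van Houtum, Adan, Wessels and Zijm [10, 11]. For nearest-neighbour walks, they found that the planar condition must hold in every coordinate plane. They proved sufficiency under the *projection property*, which says that the boundary transitions are truncations of the interior ones. For that class they obtain explicit convergent series. We know of no corresponding theorem for $d\ge3$ with general boundary transitions.

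We use two further known ideas: the chains induced on the faces of the orthant [6], and the alternating enlargement of the domains of boundary generating functions [12, 14].

### 1.2 Contribution

**Fundamental contribution.** Under a weighted form of the pairwise condition of [11], imposed on all faces, we prove that the PGF of a stable walk has the form
$$\Pi(z)=\frac{N(z_1,\dots,z_d)}{G_1(z_1)\cdots G_d(z_d)},\qquad N,G_1,\dots,G_d\ \text{entire}.$$
Neither nearest-neighbour steps nor the projection property is needed (Theorem 3.1).

Without the projection property, a correction on one face creates errors on faces of every dimension, and each face has its own kernel. The main new tool, Lemma A.5, handles these errors together. It decomposes the balance operator by taking residues in one coordinate at a time.

Theorem 4.1 shows that the condition is exact as a restriction on non-degenerate step sets. With long steps, it cannot be checked one plane at a time. Our expansions are asymptotic, and Remark 4.3 shows that in this generality they cannot be replaced by exact series.

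**Application oriented contribution.** The theorem covers two bursty sources feeding any number of relays on separate channels under threshold-based load balancing, provided one relay can forward a full burst per slot (Remark 2.2). For such stable systems it gives tail expansions to every exponential order.

### 1.3 Paper structure

Section 2 describes the model. Section 3 develops the compensation procedure and states the main theorem. Section 4 proves the converse, and Section 5 concludes. The supporting proofs are in the appendices.

## 2 The model

Let $[d]=\{1,\dots,d\}$, let $\mathcal E$ be a finite set of phases, and let $L\ge1$ be an integer. A *walk* is a Markov chain on $\mathbb Z_+^d\times\mathcal E$ that moves from $(x,e)$ to $(x+t,e')$ with probability
$$p(x\wedge L,e;\,t,e').$$
The minimum is taken coordinatewise, and $p=0$ unless $\max_i|t_i|\le L$. Coordinate $i$ is *large* if $x_i\ge L$.

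The walk is *stable* if it has exactly one equilibrium distribution $\pi$. Its PGF is the row vector $\Pi(z)=\sum_x\pi(x,\cdot)z^x$. The forbidden steps are specified as follows.

**Condition (F).** There are weights $a_1,\dots,a_d>0$ such that, in every state and for every pair $i\ne j$ of large coordinates, all possible steps satisfy
$$a_it_i+a_jt_j\le0,\tag{1}$$
and at least one possible step satisfies (1) strictly.

Nothing is assumed about the moves of coordinates that are not large, or about states with at most one large coordinate. We scale the weights so that $a_i\le1$, and write $y_i=a_ix_i$.

**Remark 2.1.** The transformed walk of [15] has the non-zero interior steps $(1,-1)$, $(1,-2)$, $(-1,1)$ and $(0,-1)$. It satisfies (F) with equal weights.

**Remark 2.2.** Let $d$ relays each forward up to $s$ packets per slot, and let two sources each emit at most $s$ packets per slot. If relay $i$ receives $b_i$ packets, then $x_i$ becomes $(x_i+b_i-s)^+$. Emission and routing may depend arbitrarily on the phase and on $x\wedge L$, where $L\ge s$. For example, packets may be sent to idle relays whenever there are any. If in every state a slot without arrivals is possible, then (F) holds with equal weights. The projection property generally fails.

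### 2.1 Geometric decay

The procedure starts from an exponential moment, which is automatic.

**Proposition 2.3.** If the walk is stable and satisfies (F), then there is $u_0>0$ such that
$$\sum_{x,e}\pi(x,e)\exp\bigl(2u_0(y_1+\dots+y_d)\bigr)<\infty.\tag{2}$$

The proof is in Appendix B.

## 3 Equilibrium analysis: compensation approach

In this section the walk is stable and satisfies (F).

### 3.1 The kernels of the faces

Put $T=d^2$ and $M=(2T+1)L$. Let $p_*$ be the smallest positive transition probability. Let $c>0$ be a lower bound for the non-zero values of $|a_it_i+a_jt_j|$ over all steps and pairs. Define
$$\theta(u)=1-p_*^T(1-e^{-uc}),$$
and fix $\varepsilon\in(0,u_0)$ such that
$$\theta(u_0)e^{\varepsilon TL}<1.\tag{3}$$

The *height* of a value $z$ of the $i$-th variable is $h_i(z)=a_i^{-1}\log|z|$, so that $|z^{x_i}|=e^{h_i(z)y_i}$. For $\zeta_J=(\zeta_j)_{j\in J}$, put $h(\zeta_J)=\sum_{j\in J}h_j(\zeta_j)$.

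Let $\emptyset\ne\Lambda\subset[d]$ and $R=[d]\setminus\Lambda$. The *$\Lambda$-free walk* lives on $\mathbb Z^\Lambda\times\Omega_R$, where $\Omega_R=\mathbb Z_+^R\times\mathcal E$. It moves as if the coordinates in $\Lambda$ were always large. Its $\Omega_R$-component is itself a walk satisfying (F), called the *induced chain*.

Let $P_\Lambda(z)$ be the transition matrix of the induced chain with each step weighted by $\prod_{i\in\Lambda}z_i^{t_i}$. Matrices act on row vectors. On $\Omega_R$ define
$$m=\max_{k\in R}y_k\quad(m=0\text{ if }R=\emptyset),\qquad K_\Lambda=\{m\le M\}.$$

An *excursion* starts in the finite set $K_\Lambda$ and ends at the first return time $\tau\ge1$ to that set. Let $D\in\mathbb Z^\Lambda$ be its displacement. For $\omega,\omega'\in K_\Lambda$ put
$$H_\Lambda(z)(\omega,\omega')=\mathbb E_\omega\bigl[z^D;\ \tau<\infty,\ \omega_\tau=\omega'\bigr],\qquad \Delta_\Lambda(z)=\det\bigl(I-H_\Lambda(z)\bigr).$$
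We call $\Delta_\Lambda$ the *kernel* of the face $\Lambda$. By Lemma A.2 it is holomorphic where all $|z_i|>1$. For $\Lambda=[d]$ it is the usual interior kernel $\det(I-P_{[d]}(z))$.

Finally, let $\ell_u(R)$ be the space of functions on $\Omega_R$ with finite norm $\sum|f|e^{um}$. We identify a function with its generating series. If $q=\prod_{j\in R}q_j(z_j)$ is a product of polynomials with $q_j(0)=1$, define the Banach space
$$X(R,u,q)=\{f:\ qf\in\ell_u(R)\},\qquad \|f\|=\|qf\|_{\ell_u(R)}.$$

### 3.2 The compensation procedure

**Step 1: generate the poles.** Let $Z_1,\dots,Z_d$ be the smallest sets with the following properties.

- (a) Every zero $\zeta$ of $\Delta_{\{i\}}$ with $h_i(\zeta)\ge u_0$ belongs to $Z_i$.
- (b) If $\emptyset\ne J\subset[d]\setminus\{i\}$ and $\zeta_j\in Z_j$ for $j\in J$, then every zero $\zeta$ of $\Delta_{J\cup\{i\}}(\cdot,\zeta_J)$ with $h_i(\zeta)>h(\zeta_J)$ belongs to $Z_i$.

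For $d=2$, rule (b) is the familiar alternation between roots of the kernel equation.

By Lemma A.3, rule (a) gives finitely many points. Each application of (b) gives a bounded number of points, all with $h_i(\zeta)>h(\zeta_J)+\varepsilon$. Thus a point of height at most $u$ is specified by a tree of ancestors with at most $u/\varepsilon$ nodes, labelled from a fixed finite set. Hence $Z_i$ has at most $e^{Cu}$ points of height at most $u$.

**Step 2: perform one round of compensation.** Say that $u$ is *reached* if there is a product $q=\prod_iq_i(z_i)$ of polynomials such that:

- $q_i(0)=1$, and all zeros of $q_i$ lie in $Z_i$;
- the coefficients of $q\Pi$ are absolutely summable against $e^{u(y_i+y_j)}$ for all $i\ne j$.

Suppose that $u\ge u_0$ is reached, and that $u$ differs from the finitely many sums $h(\zeta_J)$ formed from zeros of the $q_j$. We show that $u+\varepsilon/4$ is reached.

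Fix $i$, and put $R=[d]\setminus\{i\}$ and $X=X(R,u,q/q_i)$. Let $\pi_n$ be the restriction of $\pi$ to $\{x_i=n\}$, and let $\Pi_i(z)=\sum_n\pi_nz^n$. Since $e^{um}\le\sum_{j\in R}e^{uy_j}$, the series $q_i(z)\Pi_i(z)$ converges absolutely in $X$ for $h_i(z)\le u$. In particular, every $\pi_n$ lies in $X$.

The balance equations read
$$\Pi_i(z)\bigl(I-P_{\{i\}}(z)\bigr)=\sum_{n<L}z^n\pi_n\bigl(P^{(n)}(z)-P_{\{i\}}(z)\bigr),\tag{4}$$
where $P^{(n)}$ is defined like $P_{\{i\}}$ from the transitions at $x_i=n$. By Lemma A.5(i), the right side is a Laurent polynomial with coefficients in $X$.

Consider the annulus $|h_i(z)-u|<\varepsilon$. Apply Lemma A.5(ii), verifying its hypotheses by Lemma A.4 with $w=u-h(\zeta_J)$. It shows that $I-P_{\{i\}}(z)$ is Fredholm on $X$ throughout the annulus. It is invertible unless
$$\Delta_{J\cup\{i\}}(z,\zeta_J)=0\tag{5}$$
for some $J\subset R$, possibly empty, and some zeros $\zeta_j$ of $q_j$ with $h(\zeta_J)<u$. By Lemma A.3, none of these finitely many functions vanishes identically.

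A holomorphic family of Fredholm operators on a connected open set, invertible at one point, has a meromorphic inverse [8, Section XI.8]. Therefore (4) continues $\Pi_i$ meromorphically, with values in $X$, to $h_i(z)<u+\varepsilon$. Every pole of height at least $u$ satisfies (5), and so lies in $Z_i$.

Enlarge $q_i$ to a polynomial $\tilde q_i$ that cancels all poles of height at most $u+3\varepsilon/4$. The Taylor series of $\tilde q_i\Pi_i$ then converges absolutely in $X$ at height $u+\varepsilon/2$.

Do this for each $i$, and put $\tilde q=\prod_i\tilde q_i$. The coefficients of $\tilde q\Pi$ are summable against $e^{(u+\varepsilon/2)y_i+uy_j}$ for every ordered pair $i\ne j$. The geometric mean of the weights for $(i,j)$ and $(j,i)$ is $e^{(u+\varepsilon/4)(y_i+y_j)}$. Hence $u+\varepsilon/4$ is reached.

**Step 3: iterate.** By (2), $2u_0$ is reached with $q=1$. Before each round, lower $u$ by less than $\varepsilon/8$ to avoid the excluded sums. Each round then gains at least $\varepsilon/8$, so every $u$ is reached. Consequently, for every $r$ there is such a product $q$ with $q\Pi$ holomorphic on the polydisc $\max_i|z_i|<r$.

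For $\zeta\in Z_i$, fix one such $q$ with $r>|\zeta|$, and let $\nu_i(\zeta)$ be the multiplicity of $\zeta$ in $q_i$. Suppose that a product $q'$ used on a larger polydisc has higher multiplicity at $\zeta$. Then $q'\Pi$ vanishes to the excess order on an open piece of the hyperplane $z_i=\zeta$. It therefore does so on the whole section of that hyperplane, and the excess factor can be cancelled.

By the Weierstrass theorem, there are entire functions $G_i$ whose zeros have exactly the multiplicities $\nu_i$. The function $G_1\cdots G_d\Pi$ is entire.

**Step 4: extract the product forms.** Fix $\Lambda\ne\emptyset$, and regard $\Pi$ as a function of $z_\Lambda$ with values in $\ell^1(\Omega_R)$. The factors $q_k$, $k\in R$, act invertibly on $\ell^1(\Omega_R)$, because they have no zeros in the closed unit disc. So this function is meromorphic, with poles only on the hyperplanes $z_i=\zeta\in Z_i$, $i\in\Lambda$.

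Write $\pi(x_\Lambda,\cdot)$ as a Cauchy integral over the unit torus. Replace each unit circle by a circle of height slightly above $u$, minus small circles around the poles of height at most $u$. A product of small circles contributes a polynomial in $x_\Lambda$ times $\prod_{i\in\Lambda}\zeta_i^{-x_i}$, independently of $u$. Every other product of contours lies in $\{|z_j|\ge1,\ j\in\Lambda\}$ and contains a large circle, say in the variable $z_i$. It contributes $O(e^{-uy_i})$.

Now let $\Lambda=[d]$. The balance equations express $\Pi(z)(I-P_{[d]}(z))$ as a finite sum of boundary terms, each a Laurent polynomial in at least one variable. Their Cauchy integrals over a product of small circles vanish. Thus each term of the expansion solves the interior balance equations. If the term is non-zero, a highest-degree coefficient of its polynomial is a left null vector of $I-P_{[d]}(\zeta)$.

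Steps 1–4 prove the main result.

**Theorem 3.1.** Let the walk be stable and satisfy (F).

(i) There are entire functions $G_1,\dots,G_d$ on $\mathbb C$ and an entire vector function $N$ on $\mathbb C^d$ such that
$$\Pi(z)=\frac{N(z)}{G_1(z_1)\cdots G_d(z_d)}.\tag{6}$$

(ii) The zeros of $G_i$ lie in the set $Z_i$ of Step 1. They are outside the closed unit disc, and the number of distinct zeros of modulus at most $r$ grows at most polynomially in $r$.

(iii) For every $\Lambda\ne\emptyset$ and $u>0$,
$$\sum_{\omega\in\Omega_R}\Bigl|\pi(x_\Lambda,\omega)-\sum_{\zeta}c_\zeta(x_\Lambda,\omega)\prod_{i\in\Lambda}\zeta_i^{-x_i}\Bigr|\le C_u\exp\Bigl(-u\min_{i\in\Lambda}a_ix_i\Bigr).\tag{7}$$
The inner sum runs over the finitely many $\zeta\in\prod_{i\in\Lambda}Z_i$ with all $h_i(\zeta_i)\le u$. Each $c_\zeta$ is a polynomial in $x_\Lambda$ with coefficients in $\ell^1(\Omega_R)$, and does not depend on $u$.

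(iv) For $\Lambda=[d]$, every non-zero term in (7) solves the interior balance equations and satisfies $\Delta_{[d]}(\zeta)=0$.

**Remark 3.2.** With $\Lambda=\{i\}$, each marginal probability is a finite sum of terms $Cn^k\zeta^{-n}$, $k\in\mathbb Z_+$, up to an error of any prescribed exponential order. Factors such as $n^{-1/2}$ or $n^{-3/2}$ occur at no order.

## 4 Applicability of the compensation approach

Let $S\subset\mathbb Z^d$ be finite. A walk is *of type $S$* if, in every state with at least two large coordinates:

- each possible step agrees on the large coordinates with an element of $S$;
- some possible step lowers every large coordinate by one.

The phase set and $L$ are arbitrary.

**Theorem 4.1.** Suppose that $S$ contains $\{-1,0\}^d$ and, for each $i$, a step with $t_i>0$. The following are equivalent.

- (a) There are $a_1,\dots,a_d>0$ such that (1) holds for all $t\in S$ and $i\ne j$.
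- (b) Every stable walk of type $S$ has a PGF of the form (6).
- (c) For every stable walk of type $S$, the PGF summed over the phases extends meromorphically to $\mathbb C^d$.

If (a) fails, then for some stable walk of type $S$ the generating function of the equilibrium probabilities on one coordinate axis has a natural boundary.

*Proof.* Theorem 3.1 gives (a)⇒(b), and (b)⇒(c) is clear. A meromorphic function that is holomorphic at the origin restricts to a meromorphic function on each axis. It therefore suffices to prove the last assertion.

For $i\ne j$, define the *gain*
$$g_{ij}=\max\{t_j/|t_i|:\ t\in S,\ t_j>0\}\in(0,\infty],$$
where the ratio is read as $\infty$ if $t_i\ge0$. Statement (a) says that $a_i\ge g_{ij}a_j$ for all $i\ne j$.

If the product of the gains around every cycle were at most one, we could take $a_i$ to be the largest product along a path from $i$, including the empty path. So when (a) fails, some cycle has product greater than one. Label it $1\to2\to\dots\to r\to1$.

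For each edge $i\to j$ of the cycle, choose a block of steps in the $(i,j)$-plane, projected from $S$, with total displacement $(-b_i,c_i)$, where $b_i,c_i>0$.

- If $g_{ij}$ is finite, use a single step attaining it.
- Otherwise, use $k$ copies of a step with $t_i\ge0$ and $t_j>0$, followed by $kt_i+1$ steps $(-1,0)$.

For $k$ large, $\Gamma=\prod_ic_i/b_i>1$.

Consider the following deterministic programme, started at the point $n_0$ of the first axis. In stage $i$, repeat the block of the edge leaving $i$ as long as $x_i\ge b_i$ at the start of the block. Then set $x_i$ to zero in one jump, and pass to the next stage of the cycle. Finitely many phases record the stage and the position within the block.

The programme meets the first axis only at points $n_0,n_1,\dots$ with $n_{l+1}=\Gamma n_l+O(1)$. For $n_0$ large, $\inf_l n_{l+1}/n_l>1$, and $n_l$ is reached within $Cn_l$ steps.

Add a *draining* phase, in which every coordinate moves one unit towards the value $1$. From $(1,\dots,1)$ in this phase, the walk jumps to the start of the programme. In every other phase it follows the programme with probability $1/2$, and otherwise makes a draining step and enters the draining phase. It also drains if a coordinate outside the current plane is non-zero, or if the prescribed move would leave the orthant.

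For $L$ large, this is a walk of type $S$. The restart state is accessible from everywhere and its return time has a geometric tail, so the walk is stable.

After a draining step all coordinates are positive. Hence, on the first axis, $\pi$ is supported on the points $n_l$, and their masses are at least a constant times $2^{-Cn_l}$. The generating function on this axis is therefore a lacunary series with finite radius of convergence. By Hadamard's gap theorem, its circle of convergence is a natural boundary. ∎

**Remark 4.2.** For nearest-neighbour steps, (a) reduces to the condition $t_i+t_j\le0$ of [11]. Longer steps bring two new obstructions. In both examples below, adjoin $\{-1,0\}^d$ to the listed steps.

- The steps $(2,-1)$ and $(-1,2)$ point neither North, North-East nor East, but (a) fails. So once phases are allowed, excluding these directions, as proposed in [15], is not enough.
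- The steps $(-1,2,-4)$, $(-4,-1,2)$ and $(2,-4,-1)$ admit weights in each coordinate plane separately. Common weights would need $a_1\ge2a_2\ge4a_3\ge8a_1$, so (a) fails.

**Remark 4.3.** The expansion (7) need not sum to $\pi$. Run the construction above with $d=2$ and the steps $(-1,1)$ and $(1,-1)$, adding one unit to $x_1$ in the jump that ends stage 2. This walk satisfies (F).

After $t$ steps of the programme, $|x|=O(\sqrt t)$. Hence $\pi(|x|\ge n)=O(e^{-\beta n^2})$ for some $\beta>0$. The PGF is entire, so every $c_\zeta$ vanishes. Yet $\pi$ is positive at states with both coordinates arbitrarily large.

## 5 Conclusions and possible extensions

For stable walks with bounded transitions, Condition (F) gives a meromorphic PGF and a complete product-form expansion in every dimension. For the step sets of Theorem 4.1, no weaker restriction does so for all walks.

That theorem concerns classes of walks, and an individual walk may have product form without satisfying (F). Shortest queue routing to three or more relays violates (F) in the usual gap coordinates and is not covered.

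Two questions remain. The first is to characterise the boundary rules for which the expansion converges to $\pi$, as it does for the nearest-neighbour walks of [11]. The second is to compute the coefficients efficiently, since Step 4 defines them only as residues.

## Appendix A: Compensation approach

Condition (F) is assumed throughout. Lemmas A.1 and A.2 use neither stability nor Proposition 2.3.

Put $V=\max_{i\ne j}(y_i+y_j)$. Let $A$ be the set of states in which at most one $y_i$ exceeds $M$.

**Lemma A.1.** Let $\Phi$ be one of the following functions:

- (a) $y_i+y_j$, for the $\Lambda$-free walk with distinct $i,j\in\Lambda$;
- (b) $y_i+m$, for the $\Lambda$-free walk with $i\in\Lambda$, started outside $K_\Lambda$;
- (c) $V$, for the original walk started outside $A$.

Then $\Phi_t\le\Phi_0$ for $t\le T$, and $\Phi_T\le\Phi_0-c$ with probability at least $p_*^T$. In particular, $\mathbb E\,e^{u(\Phi_T-\Phi_0)}\le\theta(u)$ for $u>0$.

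*Proof.* Number the pairs of coordinates. At the $l$-th step, if the $l$-th pair is large, a step that is strict for this pair has probability at least $p_*$. So, with probability at least $p_*^T$, the weighted sum of every pair that stays large during $[0,T]$ loses at least $c$. By (1), such a sum never increases.

In each case $\Phi$ is a maximum of pair sums. Consider a pair attaining it at a time $t\le T$. Each non-free coordinate of the pair has $y>M-TL$ at time $t$, and hence $y>M-2TL=L$ throughout $[0,T]$. The pair therefore stays large, and both claims follow. ∎

**Lemma A.2.** (i) Every completed excursion has $a_iD_i\le M+2L$ for $i\in\Lambda$. Hence $H_\Lambda$ is holomorphic where all $|z_i|>1$, and continuous where all $|z_i|\ge1$.

(ii) Let $\Lambda=\{i\}$. Let $\mathcal C$ be a communicating class of $H_\Lambda(1)$, with diagonal block $H_{\mathcal C}(z)$. Suppose that $\det(I-H_{\mathcal C}(z))=0$ for all $|z|=1$. Then, for $\omega\in\mathcal C$ and $n$ large, all states of the original walk accessible from $(n,\omega)$ lie within a distance of it that is bounded independently of $n$.

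*Proof.* (i) The first step raises $y_i+m$ by at most $2L$. By Lemma A.1(b), the remaining steps do not raise it. Thus $H_\Lambda$ is a Laurent series with summable coefficients and exponents bounded above.

(ii) Choose $z$ on the unit circle, not a root of unity. Let $H_{\mathcal C}(z)f=f$ with $\max|f|=1$. Equality in the triangle inequality and irreducibility show that $H_{\mathcal C}(1)$ is stochastic, that $|f|=1$, and that $z^Df(\omega')=f(\omega)$ for every possible excursion from $\omega$ to $\omega'$ in $\mathcal C$. Hence every closed sequence of excursions in $\mathcal C$ has total displacement zero.

The free walk from $(n,\omega)$ therefore returns to $K_\Lambda$ infinitely often, always with $x_i=n+O(1)$. Since $y_i+m$ does not increase outside $K_\Lambda$, it equals $a_in+O(1)$ at every accessible state.

From a state with $m>M+kTL$, Lemma A.1(b) allows $y_i+m$ to fall by $kc$. So $m$ is bounded on the accessible states, and then so is $x_i-n$. For large $n$, coordinate $i$ stays large, and the free and original walks agree. ∎

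**Lemma A.3.** Let the walk be stable.

(i) The kernel $\Delta_{\{i\}}$ is not identically zero, and has finitely many zeros with $h_i\ge u_0$.

(ii) Let $\emptyset\ne J\subset[d]\setminus\{i\}$, and let $h_j(\zeta_j)\ge u_0$ for $j\in J$. Then $\Delta_{J\cup\{i\}}(\cdot,\zeta_J)$ has no zero with $|h_i-h(\zeta_J)|\le\varepsilon$. Its number of zeros with $h_i>h(\zeta_J)$ is bounded independently of $\zeta_J$.

*Proof.* (i) The kernel is the product of the block determinants in Lemma A.2(ii). If one of them vanished identically, the walk would have infinitely many disjoint finite closed sets. Each would carry an equilibrium distribution, contradicting stability. By Lemma A.2(i) the kernel is meromorphic at infinity, so its zeros do not accumulate there.

(ii) Put $s_k=a_kt_k$. The weight of a step $t$ has modulus
$$\exp\Bigl(\sum_{j\in J}h_j(\zeta_j)(s_i+s_j)+\bigl(h_i(z)-h(\zeta_J)\bigr)s_i\Bigr).$$
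If $|h_i(z)-h(\zeta_J)|\le\varepsilon$, then (F) and (3) bound its expectation by $\theta(u_0)e^{\varepsilon L}<1$ in every state. The absolute row sums of $H=H_{J\cup\{i\}}(z,\zeta_J)$ are therefore less than one. So $\det(I-rH)\ne0$ for $0\le r\le1$.

In particular, the kernel is non-zero there and has winding number zero on the circle $h_i=h(\zeta_J)$. By the argument principle, the number of its zeros outside this circle equals the order of its pole at infinity. Lemma A.2(i) bounds that order by $|K_{J\cup\{i\}}|(M+2L)/a_i$. ∎

**Lemma A.4.** Let $\Lambda=J\cup\{i\}$ with $i\notin J$, and let $h_j(\zeta_j)\ge u_0$ for $j\in J$. Let $w>0$, with $w\ge u_0$ if $J=\emptyset$, and suppose that
$$|h_i(z)-w-h(\zeta_J)|<\varepsilon.$$
Then $I-P_\Lambda(z,\zeta_J)$ is Fredholm on $\ell_w(R)$. It is invertible if $\Delta_\Lambda(z,\zeta_J)\ne0$.

*Proof.* Write $P_\Lambda=B+Q$, where $B$ contains the rows indexed by $K_\Lambda$ and $Q$ contains the others.

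Consider $T$ steps started outside $K_\Lambda$, and let $\delta$ denote increments over these steps. The modulus of the path weight, multiplied by $e^{w\,\delta m}$, is at most
$$\exp\Bigl(\sum_{j\in J}h_j(\zeta_j)\,\delta(y_i+y_j)+w\,\delta(y_i+m)+\varepsilon TL\Bigr).$$
By Lemma A.1 all these increments are non-positive, and at least one has a coefficient of at least $u_0$. Hence $\|Q^T\|\le\theta(u_0)e^{\varepsilon TL}<1$, and $I-Q$ is invertible. Now
$$I-P_\Lambda=\bigl(I-B(I-Q)^{-1}\bigr)(I-Q).$$
The operator $B(I-Q)^{-1}$ has non-zero rows only in $K_\Lambda$, and its $K_\Lambda\times K_\Lambda$ block is $H_\Lambda$. Both assertions follow. ∎

**Lemma A.5.** Let $\Lambda\ne\emptyset$, $z\in(\mathbb C\setminus\{0\})^\Lambda$ and $u>0$. Let $q=\prod_{j\in R}q_j$, where $q_j(0)=1$ and $q_j$ has no zeros in the closed unit disc.

(i) Every matrix on $\Omega_R$ with bounded steps, whose entries depend only on the step, the phases and $x\wedge L$, acts boundedly on $X(R,u,q)$.

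(ii) Call $\zeta_J$ a *selection* if $J\subset R$ and $q_j(\zeta_j)=0$ for $j\in J$. The empty selection is allowed. Suppose that no selection has $h(\zeta_J)=u$. Suppose also that, for every selection with $h(\zeta_J)<u$, the operator
$$I-P_{\Lambda\cup J}(z,\zeta_J)\quad\text{on}\quad\ell_{u-h(\zeta_J)}(R\setminus J)$$
is Fredholm. Then $I-P_\Lambda(z)$ is Fredholm on $X(R,u,q)$. The same holds with "invertible" in place of "Fredholm".

*Proof.* (i) Let $\sigma_jf=z_jf$ and $\sigma_j^*f=(f-f|_{z_j=0})/z_j$ be the forward and backward shifts. Both are bounded on $\ell_u(R)$. If $g=qf$, then
$$q\,\sigma_jf=z_jg,\qquad q\,\sigma_j^*f=\frac{g-q_j\cdot(g|_{z_j=0})}{z_j}.\tag{8}$$
So both are bounded on $X(R,u,q)$.

Restriction to $\{x_j\ge n\}$ is $\sigma_j^n(\sigma_j^*)^n$, and restriction to $\{x_j=n\}$ is a difference of two such operators. Every matrix in (i) is therefore a finite sum of products of shifts and matrices acting on the phase.

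(ii) We use induction on $\deg q$, for all $\Lambda$ and $u$ at once. If $q=1$, the claim is the hypothesis for the empty selection.

Otherwise, let $q_j(\zeta)=0$, and put $v=h_j(\zeta)$ and $q^-=q/(1-z_j/\zeta)$. If $v>u$, then $1-z_j/\zeta$ is invertible on $\ell_u(R)$. So $X(R,u,q)=X(R,u,q^-)$, and the induction hypothesis applies.

Suppose that $v<u$. Put $R'=R\setminus\{j\}$ and $q'=q/q_j$, and define the residue map
$$\operatorname{res}f=\frac{(qf)|_{z_j=\zeta}}{q'}.$$
We claim that the sequence
$$0\longrightarrow X(R,u,q^-)\longrightarrow X(R,u,q)\xrightarrow{\ \operatorname{res}\ }X(R',u-v,q')\longrightarrow0\tag{9}$$
is exact.

*Surjectivity.* Let $m'$ be the function $m$ for $R'$. Since $vy_j+(u-v)m'\le um$, evaluation at $z_j=\zeta$ maps $\ell_u(R)$ boundedly into $\ell_{u-v}(R')$. It has a right inverse of norm at most $e^{va_j}$: send the unit mass at $\omega'$ to $\zeta^{-n}$ times the unit mass at $(n,\omega')$, where $n=\lfloor m'(\omega')/a_j\rfloor$.

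*Kernel.* Suppose that $g\in\ell_u(R)$ vanishes at $z_j=\zeta$, and write $g=\sum_lg_lz_j^l$. The $n$-th coefficient of $g/(1-z_j/\zeta)$ is
$$\sum_{l\le n}g_l\zeta^{l-n}=-\sum_{l>n}g_l\zeta^{l-n}.$$
The left expression is summable against $e^{um'}$, because $|\zeta|>1$. The right one is summable against $e^{uy_j}$, because $v<u$. Hence $g/(1-z_j/\zeta)\in\ell_u(R)$. The reverse inclusion is clear, so (9) is exact.

By (8) and $q_j(\zeta)=0$, the residue map turns $\sigma_j$ into multiplication by $\zeta$, and $\sigma_j^*$ into multiplication by $\zeta^{-1}$. It commutes with the other shifts and with the phase matrices. It therefore turns restriction to $\{x_j\ge L\}$ into the identity, and restriction to $\{x_j=n\}$ into zero. Consequently
$$\operatorname{res}\bigl(fP_\Lambda(z)\bigr)=(\operatorname{res}f)\,P_{\Lambda\cup\{j\}}(z,\zeta).$$

The induction hypothesis applies to both outer spaces in (9). By the snake lemma, finite-dimensionality of kernel and cokernel passes to the middle space, and so does bijectivity. ∎

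## Appendix B: Geometric decay

We prove the following statement by induction on $d\ge0$:

*Under (F), the return time to any positive recurrent state $o$ has an exponential moment.*

Proposition 2.3 follows from it, by the bounded steps and the representation of $\pi$ through visits during one return cycle.

For $d=0$ the chain is finite. Let $d\ge1$. If $d=1$, take $V=y_1$ and let $A$ be the whole state space.

Let $\mathcal R$ be the class of $o$. Let $K_i^*$ consist of those $\omega\in K_{\{i\}}$ for which $(n,\omega)\in\mathcal R$ for infinitely many values $n$ of $x_i$. Any finite free path can be followed by the original walk when $n$ is large. So $K_i^*$ is closed under $H_{\{i\}}(1)$.

**Step 1: on $K_i^*$, the spectral radius of $H_{\{i\}}(z)$ is less than one for $z>1$ close to one.**

It suffices to treat one communicating class $\mathcal C\subset K_i^*$. If $H_{\mathcal C}(1)$ is not stochastic, the claim follows by continuity.

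Otherwise, let $\mu\in[-\infty,\infty)$ be the stationary mean displacement per excursion. If $\mu<0$, truncate the displacement from below, keeping its mean negative. For $z>1$ the resulting matrix dominates $H_{\mathcal C}(z)$, and its Perron eigenvalue has negative derivative at one. This proves the claim, so it remains to exclude $\mu\ge0$.

Suppose that $\mu\ge0$. Then $D$ is integrable. By Lemma A.1(b), each block of $T$ steps begun outside $K_{\{i\}}$ lowers $y_i+m$ by a non-negative amount, with conditional mean at least $cp_*^T$. Hence $\mathbb E\tau\le C(1+\mathbb E|D|)<\infty$.

The states of $\mathcal C$ are thus positive recurrent for the induced chain, which has dimension $d-1$. By induction, $\tau$ has an exponential moment. In particular, $H_{\mathcal C}$ is holomorphic near the unit circle.

For real $z$ near one, let $\chi(z)$ be its Perron eigenvalue and $\psi>0$ a right eigenvector. The function $\log\chi(e^t)$ is convex [13], with derivative $\mu$ at zero.

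If $\mu=0$, then $\chi(z)>1$ for $z\ne1$. Otherwise, convexity and analyticity would make $\det(I-H_{\mathcal C})$ vanish identically. Lemma A.2(ii) would then make $\mathcal R$ finite, contradicting $\mathcal C\subset K_i^*$.

Choose $b$ on $\mathcal C$ so that $n+b(\omega)$ has mean increment $\mu$ per free excursion. This is a finite Poisson equation. Fix $z<1$ close to one. On the states with $x_i=n$ and $\omega\in\mathcal C$, put
$$f(n,\omega)=n+b(\omega)+z^n\psi(\omega),$$
and put $f=0$ on the rest of $A$. The mean increment of $f$ over a free excursion is
$$\mu+(\chi(z)-1)z^n\psi(\omega)\ge c'z^n$$
for large $n$, with $c'>0$.

The original excursion from $A$ to $A$ agrees with the free one unless it lasts longer than a fixed multiple of $n$. If $z$ is close enough to one, the exponential moment of $\tau$ shows that this event lowers the mean increment by at most $o(z^n)$. So $f$ is a submartingale for the walk watched on $A$, for as long as that walk stays in
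$$U=\{(n,\omega)\in\mathcal R:\ n\ge n_0,\ \omega\in\mathcal C\}.$$

Take $n_0$ so large that $(A\cap\mathcal R)\setminus U$ is non-empty. By positive recurrence, its hitting time has finite mean. Since $|f|$ grows at most linearly along paths, optional stopping applies. It bounds $f$ on $U$ by the finite supremum of $f$ over $(A\cap\mathcal R)\setminus U$. But $f$ is unbounded on $U$. This contradiction completes Step 1.

**Step 2: a geometric drift inequality.** By Step 1, there are $u>0$, $r<1$ and positive vectors $\varphi_i$ on $K_i^*$ such that
$$H_{\{i\}}(e^{ua_i})\varphi_i\le r\varphi_i\qquad\text{for all }i.$$
All but finitely many states of $A\cap\mathcal R$ have the form $(n,\omega)$, with $x_i=n$ and $\omega\in K_i^*$, for exactly one $i$. Put $g(n,\omega)=e^{ua_in}\varphi_i(\omega)$ on these states, and $g=1$ on the others. Then $g$ is comparable to $e^{uV}$.

Let $\xi_t$ be the original walk and $\tau_A$ its return time to $A$. Lemma A.1(c) gives
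$$\mathbb E_\xi\bigl[g(\xi_{\tau_A});\ \tau_A=t\bigr]\le C\,\theta(u)^{t/T}g(\xi),\qquad \xi\in A\cap\mathcal R.$$
For fixed $t_0$, excursions of length at most $t_0$ agree with free ones, except from finitely many starting states. Outside such a finite set $W$, which we take non-empty,
$$\mathbb E_\xi\bigl[s^{\tau_A}g(\xi_{\tau_A})\bigr]\le\Bigl(s^{t_0}r+C\sum_{t>t_0}s^t\theta(u)^{t/T}\Bigr)g(\xi)\le g(\xi),$$
if we first choose $t_0$ large and then $s>1$ close to one. On $W$ the left side is finite.

Since $g$ is bounded away from zero, the return time to $W$ has an exponential moment from each point of $W$. As $W$ is finite and $\mathcal R$ is irreducible, the number of such returns between successive visits to $o$ has a geometric tail. Hence the return time to $o$ has an exponential moment. ∎
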